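# Sharp Estimates on the Domain of Feedback Linearizability of Analytic Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real analytic discrete-time control system that is linearizable by static feedback near an equilibrium, and we estimate the domain of linearizability from the system map alone. Sizes are measured in the Euclidean norm of Brunovský coordinates for the linear part, whose largest controllability index is $\nu$. If the Jacobian deviates from its equilibrium value by at most $\epsilon<\sin(\pi/2\nu)$ on a ball, then the system is linearizable on an explicit fraction of that ball. If the bound holds everywhere, then the system is globally linearizable. The constant $\sin(\pi/2\nu)$ is best possible for every list of controllability indices. When the second derivative is bounded everywhere by $K$, the worst-case radius of linearizability is of order $1/(\nu K)$, with constants independent of the numbers of states and inputs. The corresponding estimates are false in continuous time.

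## 1 Introduction

Static feedback linearization turns a nonlinear control system into a linear one by a change of state coordinates and a state-dependent change of input. In discrete time, necessary and sufficient conditions are due to Grizzle [1], Jakubczyk [2], Lee et al. [3] and Aranda-Bricaire et al. [4]. The resulting transformations are local, and their use requires a set on which they are known to be valid. The data-driven method of De Persis et al. [5], for instance, takes knowledge of such a set as an assumption.

Jindal, Chatterjee and Banavar [6, Section 4.2] estimate this set for analytic discrete-time systems. They apply quantitative forms of the Inverse and Implicit Function Theorems to a given linearizing transformation. The transformation must therefore be known, and the outcome depends on which one is used. For example, a linear shift register is linearized near the origin by applying $s\mapsto\sin(Ns)/N$ to every coordinate. Any estimate based on this transformation is $O(1/N)$, although the system is already linear. This suggests the following question.

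*Can the domain of feedback linearizability be bounded from below using only first- or second-order bounds on the system map, and how does the best such bound depend on the size of the system?*

In continuous time, global linearization was studied by Hunt et al. [7] and Dayawansa et al. [8] through conditions on iterated Lie brackets. More recently, Vrabel [9] derived quantitative margins and an injectivity neighborhood from a $\mathcal C^{n-1}$ bound on an involutivity defect. The number of derivatives in these conditions grows with the dimension $n$. We are not aware of an answer to the question in discrete time, and we show that there one derivative suffices.

Two ingredients come from earlier work. Computing linearizing coordinates from compositions of the system map goes back to Lee et al. [3]. Bounding the angle through which a product of operators turns a vector goes back to Gustafson [10] and Krein [11].

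### 1.1 Contributions

The discrete-time statements below concern analytic systems that are locally linearizable at an equilibrium, written in Brunovský coordinates for their linear part.

(i) Theorem 3.1 gives an explicit ball of linearizability when the Jacobian deviates from its equilibrium value by at most $\epsilon<\sin(\pi/2\nu)$. A global bound gives a global linearization. No linearizing transformation has to be known beforehand.

(ii) Corollary 3.3 gives the radius $\min\{R/5,\,1/(12\nu K)\}$ when the second derivative is bounded by $K$ on a ball of radius $R$.

(iii) Theorem 4.3 shows that the constant $\sin(\pi/2\nu)$ and the order $1/(\nu K)$ are optimal for every list of controllability indices, including the single-input case.

(iv) Appendix A identifies the threshold for global linearizability in every $\ell^p$ norm. It also shows that (i) and (ii) have no continuous-time counterpart.

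### 1.2 Notations

We write $[m]=\{1,\dots,m\}$, and $\pi/2\nu$ means $\pi/(2\nu)$. Except in Appendix A.1, norms are Euclidean, and linear and bilinear maps carry the induced norms. The open ball of radius $r\in\,]0,\infty]$ about the origin is $\mathsf B(r)$. Analytic means real analytic.

## 2 Feedback Linearization: Preliminaries

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in X=\mathbb R^n,\quad u_t\in\mathbb R^m,\quad f(0,0)=0.\tag{2.1}$$
We assume that its linear part is controllable and has an input matrix of rank $m$. A linear feedback transformation then brings the linear part to Brunovský form [12]. This form consists of $m$ shift registers whose lengths $\nu_1,\dots,\nu_m\ge1$ are the controllability indices. We work in these coordinates and set $\nu:=\max_j\nu_j$.

The entries of $z=(x,u)\in Z:=X\times\mathbb R^m$ are written $z_{j,s}$, where $j\in[m]$ and $-\nu_j\le s\le0$. We call $s$ the *level*. The input consists of the entries of level $0$. Our standing assumption is
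$$\mathrm Df(0)=F,\qquad (Fz)_{j,s}:=z_{j,s+1}\quad(-\nu_j\le s\le-1).$$

We use the following linear operations.

- $Sz:=x$ is the state part of $z$.
- $Cz:=(z_{j,-\nu_j})_{j\in[m]}$ lists the entries discarded by $F$. It depends only on $x$, so we also write $Cx$.
- $[c,b]$ is the unique $z\in Z$ with $Cz=c$ and $Fz=b$.
- $\Pi_k$ sets all entries of level greater than $-k$ to zero.

**Definition 2.1.** System (2.1) is *linearizable on* $\mathsf B(r)\subset Z$ if there are a controllable pair $(A,B)$ and a map $\Phi(x,u)=(\phi(x),\psi(x,u))$ on $\mathsf B(r)$ such that $\Phi$ and $\phi$ are $\mathcal C^1$ diffeomorphisms onto their images and
$$\phi(f(z))=A\phi(x)+B\psi(z)\qquad\text{whenever }\|z\|<r\text{ and }\|f(z)\|<r.$$
It is *locally linearizable* if this holds for some $r>0$. It is *globally linearizable* if this holds with $r=\infty$ and $\Phi(Z)=Z$.

Subtracting $\Phi(0)$ and composing with $\mathrm D\Phi(0)^{-1}$, we may always assume that
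$$\Phi(0)=0,\qquad\phi\circ f=F\circ\Phi.\tag{2.2}$$

**Lemma 2.2.** *Suppose (2.1) is linearizable on $\mathsf B(r)$. Along any trajectory with $z_t=(x_t,u_t)\in\mathsf B(r)$ for $0\le t<\nu$ and $\|x_\nu\|<r$, the derivative of $x_\nu$ with respect to $(u_0,\dots,u_{\nu-1})$ has rank $n$.*

*Proof.* Put $v_t=\psi(z_t)$. The Jacobian of $(v_t)_{t<\nu}$ with respect to $(u_t)_{t<\nu}$ is block triangular with invertible diagonal blocks. By (2.2), the entries of $\phi(x_\nu)$ are $n$ distinct entries of $(v_t)_{t<\nu}$. ∎

**Definition 2.3.** A $\mathcal C^1$ map $\Gamma$ between open subsets of $Z$, or of $X$, is *causal* if $\partial\Gamma_{j,s}/\partial z_{k,s'}=0$ whenever $s'>s$.

Causality says that the Jacobian is block triangular, so it passes to compositions and local inverses. On a convex domain invariant under $\Pi_k$, a causal map satisfies
$$\Pi_k\circ\Gamma=\Pi_k\circ\Gamma\circ\Pi_k.\tag{2.3}$$

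**Definition 2.4.** Vectors $w_0,\dots,w_\nu$ form an *$\epsilon$-chain* if $\|w_{t+1}-w_t\|\le\epsilon\|w_t\|$ for all $t<\nu$.

**Lemma 2.5.** *If $\epsilon<\sin(\pi/2\nu)$, then every $\epsilon$-chain in a Euclidean space satisfies*
$$\max_t\|w_t\|\le(1-\epsilon)^{-\nu}\min\{\|w_0\|,\|w_\nu\|\},\qquad
\langle w_0,w_\nu\rangle\ge\cos(\nu\arcsin\epsilon)\,\|w_0\|\,\|w_\nu\|.$$

*Proof.* We may assume $w_0\ne0$. Each step multiplies the norm by a factor between $1-\epsilon$ and $1+\epsilon\le(1-\epsilon)^{-1}$, and turns the vector by at most $\arcsin\epsilon$. Angles obey the triangle inequality. ∎

## 3 Estimates for the Domain of Linearizability

**Theorem 3.1.** *Let $f$ be analytic on $\mathsf B(R)$, where $0<R\le\infty$, and let (2.1) be locally linearizable. Suppose that $0\le\eta\le\epsilon<\sin(\pi/2\nu)$ and*
$$\|\mathrm Df(z)-F\|\le\epsilon,\qquad\|f(z)-Fz\|\le\eta\|z\|\qquad\text{for all }z\in\mathsf B(R).\tag{3.1}$$
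*Then (2.1) is linearizable on $\mathsf B(r)$ by an analytic transformation, where*
$$r=\frac R2\left(\frac{1-\eta}{1+\eta}\right)^{2\nu}\cos^2(\nu\arcsin\eta).\tag{3.2}$$
*If $R=\infty$, then it is globally linearizable.*

The second inequality in (3.1) follows from the first when $\eta=\epsilon$. Set
$$L:=(1+\eta)^\nu,\qquad M:=\frac{(1-\eta)^{-\nu}}{\cos(\nu\arcsin\eta)},\qquad\text{so that}\qquad r=\frac R{2L^2M^2}.$$

Let $g:=f-F$. If $R<\infty$, extend $g$ continuously to the closed ball, and then to $Z$ by composing with the nearest-point projection onto that ball. The extension is $\epsilon$-Lipschitz and satisfies $\|g(z)\|\le\eta\|z\|$. For the proof, $f=F+g$ denotes the extended map, which is analytic on $\mathsf B(R)$.

We need a family of end point maps. Given $z=[c,b]$, run the system from $x_{-\nu}=0$ with the inputs
$$(u_t)_j=\begin{cases}z_{j,t},&t\ge-\nu_j,\\0,&t<-\nu_j,\end{cases}\qquad-\nu\le t\le0.\tag{3.3}$$
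The state $x_0$ depends only on $Sz$. Define $\mathcal E(Sz):=x_0$ and $\mathcal E_c(b):=x_1$. Then
$$\mathcal E_c(b)=f(\mathcal E(x),u)\quad\text{if }[c,b]=(x,u),\qquad\text{and}\qquad\mathcal E_0=\mathcal E.\tag{3.4}$$
The second identity holds because, for $c=0$, the system rests at the origin for one step and then receives the inputs that define $\mathcal E(b)$.

**Lemma 3.2.** *Let $z_t=(x_t,u_t)$, $-\nu\le t\le0$, be the trajectory (3.3).*

*(a) With $\kappa:=(1-\epsilon)^\nu\cos(\nu\arcsin\epsilon)>0$,*
$$\langle\mathcal E_c(b)-\mathcal E_c(b'),\,b-b'\rangle\ge\kappa\|b-b'\|^2.\tag{3.5}$$
*Each $\mathcal E_c$ is a bijection of $X$, and $(c,y)\mapsto\mathcal E_c^{-1}(y)$ is Lipschitz.*

*(b) The norms $\|b\|$ and $\|z_t\|$ are at most $M(L\|c\|+\|\mathcal E_c(b)\|)$.*

*(c) If $c=0$, the norms $\|z_t\|$ and $\|\mathcal E(b)\|$ are at most $L\|b\|$.*

*Proof.* We remove the shift by recording the trajectory on a fixed tape, namely the Euclidean space with coordinates indexed by $[m]\times\{-2\nu,\dots,0\}$. Let $w_{-\nu}$ be $z$ padded with zeros. Obtain $w_{t+1}$ from $w_t$ by adding each entry $g(z_t)_{j,s}$ to the cell $(j,s+t+1)$. This step changes only cells of level at most $t$, so later inputs are untouched. By induction,
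$$(z_t)_{j,s}=(w_t)_{j,s+t}\quad(-\nu\le t\le0),\qquad(x_1)_{j,s}=(w_1)_{j,s+1}.\tag{3.6}$$
In particular, $\|z_t\|\le\|w_t\|$.

Identify $X$ with the span of the cells that hold $x_1$, and let $P$ be the orthogonal projection onto it. Then $Pw_{-\nu}=b$ and $Pw_1=x_1$. The first step reads and changes only levels at most $-\nu$, whereas the cells of $X$ have level at least $1-\nu$. Consequently $\|z_{-\nu}\|\le\|c\|$ and
$$w_{1-\nu}=c'+b,\qquad Pc'=0,\qquad\|c'\|\le(1+\eta)\|c\|,$$
where $c'$ depends only on $c$. Exactly $\nu$ steps remain.

For (a), let $w_t'$ be the tape of $[c,b']$. By (3.6), the differences $w_t-w'_t$, $1-\nu\le t\le1$, form an $\epsilon$-chain that starts at $b-b'\in X$. Lemma 2.5 gives (3.5). Thus $\mathcal E_c$ is injective and has closed range. The range is open by invariance of domain, so it equals $X$. The inverse is jointly Lipschitz by (3.5), because $\mathcal E_c(b)$ is Lipschitz in $(c,b)$.

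The vectors $w_{1-\nu},\dots,w_1$ form an $\eta$-chain, which gives (c). For (b), we may assume that they are nonzero. Lemma 2.5 gives
$$\cos(\nu\arcsin\eta)\,\|w_{1-\nu}\|\,\|w_1\|\le\langle c',w_1\rangle+\langle b,x_1\rangle\le\|c'\|\,\|w_1\|+\|w_{1-\nu}\|\,\|x_1\|.$$
Divide by the larger of $\|w_{1-\nu}\|$ and $\|w_1\|$, and apply the first estimate of Lemma 2.5. This yields $\|w_t\|\le M(\|c'\|+\|x_1\|)$ for $1-\nu\le t\le1$, and (b) follows. ∎

*Proof of Theorem 3.1.* Define
$$\Gamma[c,b]:=[c,\ \mathcal E_c^{-1}(\mathcal E(b))],\qquad
\Omega:=\{[c,b]\mid LM(\|c\|+\|b\|)<R\}.$$
The map $\Gamma$ is a bi-Lipschitz bijection of $Z$. The set $\Omega$ is open, convex and invariant under every $\Pi_k$.

*Claim 1: $\mathcal E^{-1}$ is analytic for $\|y\|<R/M$, and $\Gamma$ is analytic on $\Omega$.*

Suppose $M(L\|c\|+\|y\|)<R$, and put $b=\mathcal E_c^{-1}(y)$. By Lemma 3.2(b), the trajectory of $[c,b]$ lies in $\mathsf B(R)$. Hence $\mathcal E_c(b)$ is analytic in $(c,b)$ near this point, and its derivative in $b$ is invertible by (3.5). The analytic Implicit Function Theorem shows that $\mathcal E_c^{-1}(y)$ is analytic at $(c,y)$. Taking $c=0$ proves the first assertion.

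For $[c,b]\in\Omega$, Lemma 3.2(c) shows that $\mathcal E$ is analytic at $b$ and that $y=\mathcal E(b)$ satisfies the inequality above. This proves the second assertion.

*Claim 2: $\Gamma$ is causal on $\Omega$.*

Let $\Phi_*=(\phi_*,\psi_*)$ be a local linearization satisfying (2.2). Near the origin, define the local diffeomorphisms
$$\sigma:=\phi_*\circ\mathcal E,\qquad\Sigma(x,u):=\Phi_*(\mathcal E(x),u).$$
Along (3.3), identity (2.2) gives $\phi_*(x_0)_{j,s}=\psi_*(x_s,u_s)_j$. The right side depends only on inputs applied up to time $s$. Thus $\sigma$ is causal, and so is $\Sigma$, whose state part is $\sigma$. By (3.4) and (2.2), near the origin,
$$\Gamma^{-1}(z)=[Cz,\ \mathcal E^{-1}(f(\mathcal E(x),u))]=[Cz,\ \sigma^{-1}(F\Sigma(z))].$$
The entry $(j,-\nu_j)$ of this vector is $z_{j,-\nu_j}$. Any other entry $(j,s+1)$ depends only on the levels at most $s$ of $F\Sigma(z)$, hence only on the levels at most $s+1$ of $z$.

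Therefore $\Gamma^{-1}$ and $\Gamma$ are causal near the origin. The relevant partial derivatives of $\Gamma$ are analytic on the connected set $\Omega$, so they vanish throughout $\Omega$.

**The transformation.** For $z=(x,u)$, now let $z_t=(x_t,u_t)$ be the trajectory with $z_0=z$ and $u_t=0$ for $t\ge1$. Define
$$\Phi(z)_{j,\,t-\nu_j}:=\big(C\mathcal E^{-1}(x_t)\big)_j\quad(0\le t\le\nu_j),\qquad\phi(x):=S\Phi(x,0).\tag{3.7}$$
The identity $\phi\circ f=F\circ\Phi$ holds by definition. For $z\in\mathsf B(r)$ and $t\le\nu$, we have $\|z_t\|\le L\|z\|<R/M$. Hence $\Phi$ is analytic on $\mathsf B(r)$ by Claim 1.

*Claim 3: $S\Phi(x,u)=\phi(x)$ on $\mathsf B(r)$.*

Near the origin, the entry in (3.7) equals $\sigma^{-1}(\phi_*(x_t))_{j,-\nu_j}$. It depends only on the entries $\phi_*(x_t)_{k,s}$ with $s\le-\nu_j$. If $t<\nu_j$, then by (2.2) these entries equal $\phi_*(x)_{k,s+t}$ and do not depend on $u$. Thus $\mathrm D_u(S\Phi)$ vanishes near the origin. By analyticity it vanishes on $\mathsf B(r)$, which proves the claim.

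*Claim 4: on these balls, $\Phi$ and $\phi$ have left inverses that are defined and Lipschitz on the whole space.*

Fix $z\in\mathsf B(r)$ and put $\hat z_t:=(\mathcal E^{-1}(x_t),u_t)$. By (3.4),
$$\mathcal E_{C\hat z_t}(F\hat z_t)=x_{t+1}=\mathcal E(S\hat z_{t+1}),$$
which means that
$$\hat z_t=\Gamma[C\hat z_t,\ S\hat z_{t+1}]\qquad(0\le t<\nu).\tag{3.8}$$
By Lemma 3.2(b), both $C\hat z_t$ and $S\hat z_{t+1}$ have norm at most $ML\|z\|$. Since $2L^2M^2\|z\|<R$, the argument of $\Gamma$ in (3.8) lies in $\Omega$.

For $y\in Z$, define $c_t(y)\in\mathbb R^m$ by $c_t(y)_j=y_{j,t-\nu_j}$ if $t\le\nu_j$, and $c_t(y)_j=0$ otherwise. Fix $d\in\{0,1\}$ and define, in descending order of $t$,
$$q_\nu:=[c_\nu(\Pi_dy),0],\qquad q_t:=\Pi_{t+d}\,\Gamma[c_t(\Pi_dy),\ Sq_{t+1}].\tag{3.9}$$
Each $q_t$ is a Lipschitz function of $\Pi_dy$. We show that $y=\Phi(z)$ implies $q_t=\Pi_{t+d}\hat z_t$.

For $t=\nu$, this follows from (3.7). If it holds for $t+1$, then (3.7) gives
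$$\Pi_{t+d}[C\hat z_t,\ S\hat z_{t+1}]=[c_t(\Pi_dy),\ Sq_{t+1}].$$
Claim 2, (2.3) and (3.8) now give the assertion for $t$.

Applying $\mathcal E$ to the state part of $q_0$ therefore recovers $z$ from $\Phi(z)$ when $d=0$. When $d=1$, it recovers $x$ from $\Pi_1\Phi(z)=(\phi(x),0)$. This proves Claim 4.

A differentiable map with a Lipschitz left inverse is injective and has injective derivative. Hence $\Phi$ and $\phi$ are analytic diffeomorphisms onto open sets. Finally, let $R=\infty$ and let $\Psi$ be the left inverse of $\Phi$. The image $\Phi(Z)=\{y\mid\Phi(\Psi(y))=y\}$ is also closed, so it equals $Z$. ∎

**Corollary 3.3.** *Let $f$ be analytic with $\|\mathrm D^2f\|\le K$ on $\mathsf B(R)$, where $K>0$, and let (2.1) be locally linearizable. Then it is linearizable on the ball of radius*
$$\min\left\{\frac R5,\ \frac1{12\,\nu K}\right\}.$$

*Proof.* Put $R'=\min\{R,2/(5\nu K)\}$. On $\mathsf B(R')$, (3.1) holds with
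$$\epsilon=\frac2{5\nu}<\frac1\nu\le\sin\frac\pi{2\nu},\qquad\eta=\frac1{5\nu}.$$
The functions $\arcsin s$ and $\log\frac{1+s}{1-s}$ are convex on $[0,1[$ and vanish at $0$. Each therefore satisfies $\nu h(\eta)\le h(1/5)$. By (3.2),
$$r\ge\frac{R'}2\cdot\frac49\cdot\frac{24}{25}=\frac{16}{75}R'.$$
Since $16/75>1/5$ and $32/375>1/12$, the result follows. ∎

**Corollary 3.4.** *Let $f$ be analytic on $Z$, and let (2.1) be locally linearizable. If every $\mathcal E_c$ is a diffeomorphism of $X$, then (2.1) is globally linearizable. The converse holds when all controllability indices are equal.*

*Proof.* Under the hypothesis, $\mathcal E^{-1}$ and $\Gamma$ are analytic diffeomorphisms. The arguments for Claims 2–4 apply with $\Omega=Z$ and $r=\infty$. They now give analytic left inverses, which suffice for the last paragraph of that proof.

For the converse, let $(\phi,\psi)$ be a global linearization satisfying (2.2). With equal indices, $\phi\circ\mathcal E_c$ sends $(u_t)_{1-\nu\le t\le0}$ to $(\psi(x_t,u_t))_{1-\nu\le t\le0}$. This map is triangular, and each $\psi(x,\cdot)$ is a diffeomorphism of $\mathbb R^m$. ∎

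**Remark 3.5.** The two bounds in (3.1) have different roles. The constant $\epsilon$ decides whether the theorem applies, and $\eta$ determines the radius. The local transformation $\Phi_*$ serves only to establish identities near the origin. No information on its size or its domain is used.

## 4 Sharpness of the Estimates

In this section the entries of a register of length $\nu$ are numbered $0,\dots,\nu$, with entry $\nu$ the input. Let $\Lambda_\alpha$ be the real $2\times2$ matrix of multiplication by $e^{\mathrm i\alpha}\cos\alpha$, where $0<\alpha\le\pi/2$. Then
$$\|\Lambda_\alpha-I\|=\sin\alpha,\qquad(\Lambda_\alpha^\nu)_{22}=\cos^\nu\!\alpha\,\cos(\nu\alpha).\tag{4.1}$$

### 4.1 Two explicit examples

Let $\gamma$ be an analytic self-map of $\mathbb R^k\times\mathbb R$ with $\gamma(0)=0$ and $\mathrm D\gamma(0)=I$. Subscripts $a$ and $b$ denote the two components. Take $k+1$ registers of length $\nu$, with entries $a_i\in\mathbb R^k$ and $b_i\in\mathbb R$. Let $G$ apply $\gamma$ to each block $\zeta_i=(a_i,b_{i+1})$, $0\le i<\nu$, leaving $a_\nu$ and $b_0$ unchanged. Set $f:=F\circ G$. Since the blocks are disjoint,
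$$\|\mathrm Df-F\|\le\sup\|\mathrm D\gamma-I\|,\qquad\|\mathrm D^2f\|\le\sup\|\mathrm D^2\gamma\|.\tag{4.2}$$

The dynamics are $\zeta_i^+=\gamma(\zeta_{i+1})$ for $i\le\nu-2$, together with $a_{\nu-1}^+=a_\nu$ and $b_0^+=\gamma(\zeta_0)_b$. Near the origin, with powers denoting iterates, put
$$\tilde a_i=\gamma^{\,i+1-\nu}(\zeta_i)_a,\quad\tilde b_{i+1}=\gamma^{\,i+1}(\zeta_i)_b\quad(0\le i<\nu),\qquad\tilde a_\nu=a_\nu,\quad\tilde b_0=b_0.\tag{4.3}$$
This transformation has derivative $I$ at the origin. Its state part does not involve the inputs, since $\tilde a_{\nu-1}=a_{\nu-1}$. It gives $\tilde a_i^+=\tilde a_{i+1}$ and $\tilde b_i^+=\tilde b_{i+1}$, so the system is locally linearizable.

On the other hand, along any trajectory the value of $b_0$ at time $\nu$ equals $\gamma^\nu(a_{\nu-1},b_\nu)_b$, evaluated at time $0$. The rank condition of Lemma 2.2 therefore fails wherever
$$\partial_b(\gamma^\nu)_b=0.\tag{4.4}$$

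**Example 4.1 (the critical value).** Let $k=1$, $\alpha=\pi/2\nu$ and
$$\gamma(a,b)=\binom ab+(\Lambda_\alpha-I)\binom{\omega(a)}{\omega(b)},\qquad\omega(s)=\frac{\sin2s}4-\frac{\sin s}2.$$
Here $|\omega'|\le1$, $\omega(0)=\omega'(0)=\omega(\pi)=0$ and $\omega'(\pi)=1$. Thus $\|\mathrm Df-F\|\le\sin(\pi/2\nu)$ everywhere. The point $(\pi,\pi)$ is fixed by $\gamma$, with derivative $\Lambda_\alpha$, so (4.4) holds there by (4.1). The system is not globally linearizable. Hence the strict inequality in Theorem 3.1 is necessary.

**Example 4.2 (a quadratic system).** Let $\nu\ge2$, $k=2$ and
$$\gamma(p,a,b)=(p,\ a-pb,\ b+pa).$$
This map fixes $p$ and multiplies $a+\mathrm ib$ by $1+\mathrm ip$. The Cauchy–Schwarz inequality gives $\|\mathrm D^2\gamma\|\le1$, and
$$\partial_b(\gamma^\nu)_b=\operatorname{Re}(1+\mathrm ip)^\nu.$$
For fixed values of the $p_i$, the transformation (4.3) is linear in the remaining variables. It and its state part are invertible as long as all $|p_i|<\tan(\pi/2\nu)$.

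Now take zero inputs and the initial state whose only nonzero entry is $p_{\nu-1}=\tan(\pi/2\nu)$. This trajectory satisfies (4.4), and its norm never exceeds $\tan(\pi/2\nu)$. Thus $\|\mathrm D^2f\|\le1$, and the largest ball of linearizability has radius exactly $\tan(\pi/2\nu)$.

### 4.2 Arbitrary controllability indices

The examples above use several registers of maximal length. The next theorem removes that restriction. We use Whitney's approximation theorem [13]: a $\mathcal C^2$ function on $\mathbb R^d$ can be approximated by analytic functions, uniformly on $\mathbb R^d$ together with its first and second derivatives.

**Theorem 4.3.** *Fix any controllability indices $\nu_1,\dots,\nu_m$.*

*(a) For every $\epsilon>\sin(\pi/2\nu)$ and $r>0$, there is an analytic, locally linearizable system with $\|\mathrm Df-F\|\le\epsilon$ on $Z$ that is not linearizable on $\mathsf B(r)$.*

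*(b) For every $K>0$, there is an analytic, locally linearizable system with $\|\mathrm D^2f\|\le K$ on $Z$ that is not linearizable on $\mathsf B(C_0/(\nu K))$. Here $C_0$ is an absolute constant.*

*Proof.* We construct single-input systems for which the rank condition of Lemma 2.2 fails. Appending independent linear registers preserves this failure, local linearizability and the derivative bounds. The rescaling $z\mapsto\lambda f(z/\lambda)$ preserves the first-order bound, divides the second-order bound by $\lambda$, and multiplies trajectories by $\lambda$. For (a), it therefore suffices to violate the rank condition somewhere.

If $\nu=1$, take $f(x,u)=u-\epsilon(u-\arctan u)$. Its derivative in $u$ vanishes somewhere because $\epsilon>1$. From now on let $\nu\ge2$. We may assume $\epsilon<1$.

**A smooth system.** Choose matrices $\Delta_1,\dots,\Delta_\nu$ with
$$\|\Delta_t\|<\epsilon,\qquad\big((I+\Delta_\nu)\cdots(I+\Delta_1)\big)_{22}<0.\tag{4.5}$$
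By (4.1), we can take $\Delta_t=\Lambda_\alpha-I$ with $\alpha$ slightly larger than $\pi/2\nu$.

Let $Q=\,]-3,-1[\,\times\,]1,3[$ and $w^*=(-2,2)$. For any $\delta>0$ there is a smooth $\chi\colon\mathbb R^2\to[0,1]$, compactly supported in $Q$ and equal to $1$ near $w^*$, with $\|\mathrm D\chi(w)\|\,\|w-w^*\|\le\delta$. A slowly varying function of $\log\|w-w^*\|$ will do. Define
$$\gamma_t(w):=w+\chi(w)\Delta_t(w-w^*),\qquad\beta_t:=\gamma_t\circ\dots\circ\gamma_1.$$
For small $\delta$, we have $\sup\|\mathrm D\gamma_t-I\|\le(1+\delta)\|\Delta_t\|<\epsilon<1$. Thus $\gamma_t$ is a diffeomorphism of the plane. It is the identity off $Q$, so it preserves $Q$.

Call an index $i$ *active* if $(z_i,z_{i+1})\in Q$. Active pairs do not overlap. Replacing an active pair by another point of $Q$ does not change the set of active indices. Define two maps:

- $G\colon Z\to Z$ applies $\gamma_{\nu-i}$ to each active pair with $0\le i\le\nu-1$.
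- $\Theta\colon X\to X$ applies $\beta_{\nu-1-i}$ to each active pair with $0\le i\le\nu-2$.

Both maps are smooth and equal the identity near the origin. The map $\Theta$ is a diffeomorphism, and all derivatives of positive order of $\Theta$ and $\Theta^{-1}$ are bounded. As in (4.2), the map $f_0:=F\circ G$ satisfies $\sup\|\mathrm Df_0-F\|<\epsilon$.

Let $h$ be the second component of $\beta_\nu$, and put
$$T_h(z):=(h(z_0,z_1),z_2,\dots,z_\nu).$$
Then
$$f_0(\Theta(x),u)=\Theta(T_h(x,u)).\tag{4.6}$$
Indeed, both sides are obtained by applying $\beta_{\nu-i}$ to every active pair of $z$ and deleting entry $0$. Moreover, $h(z_0,z_1)=z_1$ off $Q$, and $\partial_2h(w^*)<0$ by (4.5).

**An analytic system.** Approximate $h$ and $\Theta$ by analytic maps $\tilde h$ and $\tilde\Theta$, uniformly with two derivatives. By adding small affine maps multiplied by a Gaussian, we retain the values and first derivatives at the origin. For a close approximation, $\mathrm D(\tilde\Theta\circ\Theta^{-1})$ is uniformly close to $I$, so $\tilde\Theta$ is an analytic diffeomorphism. Define
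$$f(x,u):=\tilde\Theta\big(T_{\tilde h}(\tilde\Theta^{-1}(x),u)\big).$$
Then $f(0)=0$ and $\mathrm Df(0)=F$. The derivatives of positive order of $h$, $\Theta$ and $\Theta^{-1}$ are bounded, so (4.6) shows that $f$ approximates $f_0$ uniformly with two derivatives. In particular, we can ensure $\|\mathrm Df-F\|\le\epsilon$.

For the system $T_{\tilde h}$, the first state entry at time $t\le\nu$ is a function of the initial entries $z_0,\dots,z_t$, with linear part $z_t$. These $\nu+1$ functions form a local linearization. Hence $f$ is locally linearizable as well.

The $\nu$-step end point map of $T_{\tilde h}$ is
$$(u_0,\dots,u_{\nu-1})\mapsto(\tilde h(\xi,u_0),u_1,\dots,u_{\nu-1}).$$
Here $\xi$ is the first state entry at time $\nu-1$, which depends only on the initial state. The determinant of this map is $\partial_2\tilde h(\xi,u_0)$.

For $\tau\in[0,1]$, take the initial state $(0,\dots,0,-2\tau)$ and the inputs $(2\tau,0,\dots,0)$. The determinant is $1$ at $\tau=0$. At $\tau=1$ it is close to $\partial_2h(w^*)<0$, so it vanishes for some $\tau$. Along the corresponding trajectories of $f_0$, at most two entries are nonzero at any time, and both have modulus below $3$. Those of $f$ therefore lie in $\mathsf B(5)$ when the approximation is close. By Lemma 2.2, $f$ is not linearizable on $\mathsf B(5)$. This proves (a).

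**Second derivatives.** For $\nu\ge5$, repeat the construction with $\alpha=2/\nu$, $\delta=1$ and a cutoff $\chi$ independent of $\nu$. The sign condition in (4.5) holds because $\cos2<0$, and $\|\mathrm D\gamma_t-I\|\le4/\nu<1$. We also have $\|\mathrm D^2\gamma_t\|\le C_1/\nu$ with $C_1$ absolute.

Active pairs are disjoint, so $\|\mathrm D^2f_0\|\le C_1/\nu$, and we can ensure $\|\mathrm D^2f\|\le2C_1/\nu$. Rescaling with $\lambda=2C_1/(\nu K)$ proves (b) for $\nu\ge5$. For the four remaining values of $\nu$, the examples from (a) have bounded second derivatives, and it suffices to enlarge $C_0$. ∎

## 5 Applications

### 5.1 Systems in arbitrary coordinates

Suppose an analytic, locally linearizable system is given in coordinates in which $\|\mathrm D^2f\|\le K$ on $\mathsf B(R)$. Let $T$ be a linear feedback transformation that brings its linear part to Brunovský form, and let $T_0$ be the state part of $T$. Applying Corollary 3.3 to $T_0\circ f\circ T^{-1}$ gives a linearization on the ellipsoid
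$$\|Tz\|<\min\left\{\frac R{5\|T^{-1}\|},\ \frac1{12\,\nu K\,\|T_0\|\,\|T^{-1}\|^2}\right\}.$$
Apart from the bound $K$, this requires only linear algebra at the equilibrium.

### 5.2 Evaluating the transformation

Formula (3.7) requires simulations of the system and inversions of $\mathcal E$. The map $\mathcal E$ has Lipschitz constant at most $\ell=(1+\epsilon)^\nu$. By (3.5), the iteration
$$b\mapsto b-\frac\kappa{\ell^2}\,(\mathcal E(b)-x)$$
is a contraction with factor at most $(1-\kappa^2/\ell^2)^{1/2}$, and it converges to $\mathcal E^{-1}(x)$. The same iteration inverts $\mathcal E_c$, so (3.9) evaluates the inverse transformation. No differential equation has to be integrated.

For the example $x_1^+=x_2$, $x_2^+=(1+x_1)^2u$ of [6], the map $\mathcal E$ is the identity. Formula (3.7) returns $\phi(x)=x$ and $\psi(x,u)=(1+x_1)^2u$.

## 6 Conclusion

For analytic, locally linearizable discrete-time systems in Brunovský coordinates, a Jacobian deviation bounded by a constant below $\sin(\pi/2\nu)$ guarantees an explicit domain of linearizability. Above this threshold no positive radius can be guaranteed. Under a global second-order bound $K$, the worst-case radius has order $1/(\nu K)$. It therefore deteriorates with the length of the longest register, and not with the number of registers.

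Two points remain open. We have not determined the best constant in the second-order estimate. For three registers of length $\nu\ge2$, the worst-case radius lies between $1/(12\nu K)$ and $\tan(\pi/2\nu)/K$. Also, Example 4.1 settles the critical value $\epsilon=\sin(\pi/2\nu)$ only when the largest index is repeated.

## Appendix A: Further Results

### A.1 The threshold in $\ell^p$ norms

Fix $1\le p\le\infty$ and use the $\ell^p$ norm on all spaces. Let $\epsilon_{\nu,p}$ be the least $\epsilon$ for which some $\epsilon$-chain in $\mathbb R^2$ starts at $(0,1)$ and ends with second coordinate zero. The minimum exists by compactness. Lemma 2.5 and (4.1) give $\epsilon_{\nu,2}=\sin(\pi/2\nu)$.

**Proposition A.1.** *An analytic, locally linearizable system with $\sup_Z\|\mathrm Df-F\|<\epsilon_{\nu,p}$ is globally linearizable. For every $\epsilon>\epsilon_{\nu,p}$, the conclusion of Theorem 4.3(a) holds. Moreover,*
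$$\frac1\nu\le\epsilon_{\nu,p}\le\frac2\nu,\qquad\lim_{\nu\to\infty}\nu\,\epsilon_{\nu,\infty}=\log4.$$

*Proof.* Let $\epsilon<\epsilon_{\nu,p}$. By compactness, there is $\kappa>0$ such that every planar $\epsilon$-chain from $(0,1)$ ends with second coordinate of modulus at least $\kappa$. On the tape of Lemma 3.2, the map $w\mapsto(\|w-Pw\|,\|Pw\|)$ preserves norms and is $1$-Lipschitz. It therefore sends $\epsilon$-chains to $\epsilon$-chains, which gives
$$\|\mathcal E_c(b)-\mathcal E_c(b')\|\ge\kappa\|b-b'\|.$$
Each $\mathcal E_c$ is thus a diffeomorphism of $X$, and Corollary 3.4 applies.

Now let $\epsilon>\epsilon_{\nu,p}$. For $\nu=1$, we have $\epsilon_{1,p}=1$, and the earlier example applies. For $\nu\ge2$, we have $\epsilon_{\nu,p}<1$. To see this, use the points $(0,1)$, $(a,\frac12)$, $(a,0)$, with $a=\frac14$ if $p<\infty$ and $a=\frac34$ if $p=\infty$. We may therefore assume $\epsilon<1$.

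Take an optimal chain and move its last point slightly below the first axis. By the Hahn–Banach theorem there are matrices $\Delta_t$ of rank at most one with $\Delta_tw_{t-1}=w_t-w_{t-1}$ and $\|\Delta_t\|<\epsilon$. They satisfy (4.5). The construction in Theorem 4.3(a) now applies, since the $\ell^p$ operator norm of a block diagonal matrix is the largest norm of its blocks.

For the lower bound, write an optimal chain as $w_t=(a_t,b_t)$ and let $N=\max_t\|w_t\|$. Each $w_t=(a_t-a_0,\,b_t-b_\nu)$ is a sum of $\nu$ vectors of norm at most $\epsilon_{\nu,p}N$. Hence $\nu\epsilon_{\nu,p}\ge1$. For the upper bound, traverse the polygonal path through $(0,1)$, $(1,1)$, $(1,0)$ in $\nu$ steps of equal arc length.

For $p=\infty$, taking absolute values reduces the problem to chains with nonnegative entries. Put $s=a/(a+b)$. The largest value reachable in one step is
$$\min\{1,\ s+\epsilon\max(s,1-s)\},$$
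which is nondecreasing in $s$ for $\epsilon<1$. The fastest chain thus multiplies $1-s$ by $1-\epsilon$ until $s\ge\frac12$, and afterwards multiplies $s$ by $1+\epsilon$. It reaches $1$ in $(2\log2)/\epsilon+O(1)$ steps, which gives the limit. ∎

### A.2 Failure in continuous time

**Proposition A.2.** *For every $N\ge1$ there is an analytic, locally feedback linearizable continuous-time system with the following properties. Its linear part is in Brunovský form with indices $(4,6)$. Its nonlinear part $g$ satisfies $\|\mathrm Dg\|\le2/N$ and $\|\mathrm D^2g\|\le2$ on $\mathsf B(1)$. It is not linearizable by smooth static feedback on any $\mathsf B(r)$ with $r>N^{-1/3}$.*

*Proof.* Let $a=N^{-2}\sin(Np_1)$ and consider
$$\dot x_1=x_2+au,\quad\dot x_2=x_3,\quad\dot x_3=x_4,\quad\dot x_4=u,\qquad\dot p_i=p_{i+1}\ (i\le5),\quad\dot p_6=v.$$
The bounds on the nonlinear term $au$ follow by differentiation. With dots denoting derivatives along the system, put
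$$y=x_1-ax_4+\dot a\,x_3-\ddot a\,x_2.$$
Then $\dot y=\mu x_2$, where $\mu=1-\dddot a$ depends only on $p_1,\dots,p_4$. Thus $y,\dot y,\ddot y,\dddot y$ are functions of the state. In $y^{(4)}$, the coefficients of $u$ and $v$ are $\mu$ and $x_2\,\partial\mu/\partial p_4$. Since $\mu(0)=1$, the outputs $y$ and $p_1$ linearize the system near the origin.

Let $V_0$ be the drift and $V_1,V_2$ the input vector fields. On a domain of linearizability, the distribution
$$\mathcal G=\operatorname{span}\{\operatorname{ad}_{V_0}^iV_j\mid0\le i\le3,\ j=1,2\}$$
has constant rank [14]. Its rank at the origin is $8$. At the state whose only nonzero entry is $p_2=-N^{-1/3}$, we have $\mu=1+Np_2^3=0$ and $x_2=0$. There the independent covectors $\mathrm dy$, $\mathrm dp_1$ and $\mathrm dp_2$ annihilate $\mathcal G$, so its rank is at most $7$. ∎
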